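# Computing SHAP Faster Than Monte Carlo: The Optimal Rate for Low-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

SHAP values of a black-box model are usually obtained in one of two ways. Sampling has error of order $N^{-1/2}$ after $N$ evaluations. Exact formulas need about $p^k$ evaluations, where $p$ is the number of features, $K$ is the highest order of interaction and $k=\lceil K/2\rceil$. We show that for bounded models a combination of the two is polynomially better than both, and that it is optimal. For every fixed $K\ge3$, estimating all SHAP values to within $\varepsilon$ takes
$$\Theta\Big(\min\Big\{p^k,\ \big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{k/(k+1)}\Big\}\Big)$$
evaluations whenever $\log p\le\varepsilon^{-1/3}$. For larger $p$, a further $O(\varepsilon^{-1}\log p)$ evaluations suffice. Thus the optimal error for models of order four is $N^{-3/4}\sqrt{\log N}$, with no sparsity assumption. The lower bound covers all adaptive randomized algorithms. Deterministic algorithms are far more expensive: their cost is $p^{k-1}\min\{p,\varepsilon^{-2}\}$ up to a logarithm. We also extend the method to kernel SHAP with independent discrete features, counting every call to the model, and to models of unknown order.

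## 1 Introduction

A lender who declines an application has to say which features were responsible. SHAP (Lundberg & Lee, 2017) answers this by assigning each feature its Shapley value in a game built from the model. The game has $2^p$ coalitions and each one costs at least one model call. The practical question is therefore how much accuracy a given number of evaluations can buy.

One line of work samples the coalitions. It runs from permutation sampling (Castro, Gómez & Tejada, 2009) to regression and surrogate estimators (Musco & Witter, 2025; Witter, Liu & Musco, 2025; Fumagalli et al., 2026a, 2026b). For bounded games, $O(\varepsilon^{-2}\log p)$ evaluations give error $\varepsilon$ in every coordinate (Li & Yu, 2024), and $O(p\varepsilon^{-2})$ give Euclidean error $\varepsilon$ (Li, Yu & Low, 2026).

A second line uses the order of the model. Hu & Wang (2023) showed that the very small and very large coalitions, $O(p^k)$ in all, determine the SHAP values of an order-$K$ model exactly. Uribarri & Matakos (2026) proved that exactness cannot be had for less, and noted that their bound does not cover approximation. In the simulations of Hu and Wang, the exact formula loses its speed advantage over sampling as $p$ and $K$ grow. They suggested concentrating the work on the features that still need it.

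This paper determines what such concentration can achieve. We apply the exact formula to a small set of features selected by querying the model, and we sample only what is left over. When the model is bounded, the variance of the remainder shrinks as the budget grows. The results are:

a. An algorithm with error of order $N^{-1/2-1/(2k)}\sqrt{\log N}$ on bounded order-$K$ models, and a lower bound that matches it up to a constant factor (Theorem 1). We also find the optimal exponent in every $\ell_r$ norm with $r\ge2$ (Corollary 1).

b. The deterministic cost, up to a factor $\log p$ (Theorem 2). Even constant accuracy needs $\Omega(p^{k-1})$ evaluations.

c. For kernel SHAP with independent discrete features, an exact formula with $O(p^k\log p)$ calls to the model itself, and the exponent of (a) in the same unit of cost (Theorem 3).

d. A test that finds the order with a constant number of evaluations, given an upper limit for it (Proposition 2).

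Several ingredients are known. Bounded low-degree functions depend mainly on few variables (Dinur, Friedgut, Kindler & O'Donnell, 2007). The version we need, Lemma 1, is a form of Littlewood's mixed-norm inequality, and we prove it by the method of Filmus, Hatami, Keller & Lifshitz (2016). Eskenazis & Ivanisvili (2022) used a related inequality to learn such functions from $O(\log p)$ samples. Control variates for SHAP appear in Witter et al. (2025), and our screening step adapts the sketch of Cormode & Muthukrishnan (2005). The main difference from surrogate methods is that our control variate is never fitted. Fitting an order-$K$ model on $n$ features takes about $n^K$ evaluations, while its SHAP values take only $n^k$.

Section 2 states the results and explains the ideas. Section 3 compares them with existing methods, and Section 4 lists open problems. The proofs are in the Appendix.

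## 2 Methodologies

### 2.1 Shapley values

Let $M=\{1,\dots,p\}$ with $p\ge2$, and let $c(u)$ be the cost function, that is, the value of the coalition $u\subseteq M$. The SHAP value of feature $i$ is
$$\phi_i=\sum_{u\subseteq M\setminus i}\frac{|u|!\,(p-|u|-1)!}{p!}\big(c(u+i)-c(u)\big).$$
A model has order $K$ if it is a sum of functions of at most $K$ features each. Baseline SHAP (B-SHAP) sets the absent features to a reference point. Kernel SHAP, in the terminology of Hu & Wang (2023), averages them over a background distribution. For both, and for any cost function with their additivity and dummy properties, an order-$K$ model gives
$$c(u)=\sum_{v\subseteq u,\ |v|\le K}a_v .$$
We call such a $c$ a *game of order $K$*, and call it *bounded* if $|c|\le1$. A model with outputs in $[-1,1]$ has bounded B-SHAP and kernel SHAP games. Conversely, every bounded game of order $K$ is the B-SHAP game of such a model.

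Let $R(p,\varepsilon)$ be the smallest number of evaluations with which a randomized algorithm achieves $\max_i|\hat\phi_i-\phi_i|\le\varepsilon$ with probability at least $2/3$ on every bounded game of order $K$. The algorithm may choose each coalition after seeing earlier values, and it works in exact real arithmetic. Let $D(p,\varepsilon)$ be the same quantity for deterministic algorithms.

We use one notation for both kinds of SHAP. Suppose each feature has $m$ equally likely background values, drawn independently across features. Code them as $1,\dots,m$, and code the value being explained as $*$. The model becomes a function $f$ on $\{*,1,\dots,m\}^p$. For $m=1$ a point is just a coalition and $f$ is the game $c$ itself. We take $m=1$ except in Proposition 1 and Section 2.4. The symbols $\lesssim$, $\gtrsim$, $O$ and $C$ hide constants that depend only on $K$ and $m$.

For $0<t<1$, let $\mu_t$ be the product law under which each coordinate is $*$ with probability $t$ and is otherwise uniform on $\{1,\dots,m\}$. For $Z\sim\mu_t$ define
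$$g_i(f,t)=E[f(Z)\xi_i(Z)]=\sum_{v\ni i}a_v\,t^{|v|-1},\qquad \xi_i(Z)=\frac{1[Z_i=*]-t}{t(1-t)} .$$
Owen (1972) showed that $\phi_i=\int_0^1g_i(f,t)\,dt$. The integrand has degree at most $2k-1$, so Gauss–Legendre quadrature is exact:
$$\phi_i=\sum_{l=1}^k w_l\,g_i(f,t_l),\qquad w_l>0,\quad\sum_lw_l=1,\quad 0<t_l<1. \tag{1}$$

Let $Z'$ be an independent copy of $Z$, and let $Z^B$ be $Z$ with the coordinates in $B$ taken from $Z'$. If $f=\sum_vf_v$ is the functional ANOVA decomposition under $\mu_t$, the unnormalized total Sobol index of $B$ is
$$\tau(B)=\tfrac12E\big(f(Z)-f(Z^B)\big)^2=\sum_{v\cap B\ne\emptyset}Ef_v^2 .$$
With $\tau_i=\tau(\{i\})$, this gives $\max_{i\in B}\tau_i\le\tau(B)\le\sum_{i\in B}\tau_i$. Let $\sigma_n^2$ be the sum of all but the $n$ largest $\tau_i$, maximized over the nodes $t_1,\dots,t_k$.

### 2.2 Approximating SHAP with known order of model

**Theorem 1.** Fix $K\ge3$. Let $0<\varepsilon\le1/4$ and $N_\varepsilon=\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{k/(k+1)}$. Then

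(1) $R(p,\varepsilon)\lesssim\min\{p^k,\ N_\varepsilon+\varepsilon^{-1}\log p\}$;

(2) $R(p,\varepsilon)\gtrsim\min\{p^k,\ N_\varepsilon\}$;

(3) $R(p,\varepsilon)\gtrsim\varepsilon^{-1}\log p/\log(1/\varepsilon)$ if $p\ge\varepsilon^{-2}$.

The bounds agree up to a constant when $\log p\le\varepsilon^{-1/3}$, and up to a factor $\log(1/\varepsilon)$ for all $p$. The formula of Hu and Wang is optimal once $\varepsilon\le p^{-(k+1)/2}$, even against methods that are allowed to err. At coarser accuracy the number of features hardly matters. As usual, coordinatewise medians of $O(\log(1/\delta))$ runs raise the success probability to $1-\delta$.

The upper bound comes from the procedure in Table 2-1. The routine Screen$(n)$, given in Lemma 2, perturbs random groups of features. It returns at most $2n$ features, which include all those with large total index.

**Table 2-1. Exact computation on selected features, sampling on the rest**

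| Input: order $K$, integers $n\le n'$ and $T$ |
|---|
| For each node $t=t_l$ in Equation (1), do steps 1–5. |
| 1. Set $H=\text{Screen}(n)$ and $H'=\text{Screen}(n')$. |
| 2. Draw one anchor $W\sim\mu_t$ and define $f^H(z)=f(z_H,W_{M\setminus H})$. |
| 3. Compute all $g_i(f^H,t)$ exactly (Lemma 3). They are zero for $i\notin H$. |
| 4. Draw $\lceil C\log(2n')\rceil$ batches of $T$ points from $\mu_t$. For $i\in H'$, let $e_i$ be the median of the batch means of $(f-f^H)\xi_i$. |
| 5. Set $\hat g_i(t)=g_i(f^H,t)+e_i$ for $i\in H'$, and $\hat g_i(t)=0$ otherwise. |
| Output: $\hat\phi_i=\sum_lw_l\,\hat g_i(t_l)$ |

**Proposition 1.** Let $f$ be any model of order $K$, bounded or not. With probability at least $2/3$, the procedure has error
$$\max_i|\hat\phi_i-\phi_i|\lesssim\frac{\sigma_n}{\sqrt T}+\frac{\sigma_{n'}}{\sqrt{n'}} .$$
It makes $O(n^k+n'\log p+T\log(2n'))$ evaluations of $f$. If $m\ge2$ and $K$ is even, $n^k$ is replaced by $n^k\log(2n)$.

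The rate in Theorem 1 can be read off from this. A budget $N$ pays for exact treatment of $n\approx N^{1/k}$ features. Boundedness forces $\sigma_n^2\lesssim1/n$ (Lemma 1). Sampling the remainder then has error about $(nN)^{-1/2}=N^{-1/2-1/(2k)}$. Models whose total indices decay faster get a smaller error automatically. For $K\le2$, taking $n=n'=T=\lceil C/\varepsilon\rceil$ gives cost $O(\varepsilon^{-1}\log(p/\varepsilon))$.

**Example 1.** A boosted ensemble of depth-4 trees has order 4, so $k=2$. If its raw scores lie in a fixed range, the error is $O(N^{-3/4}\sqrt{\log N}+N^{-1}\log p)$, however many trees it has.

**Example 2.** The anchor must be drawn separately at each node. Take $c(u)=|u|/p$ and $|H|\ll p$. Fixing the other features at the baseline leaves a remainder close to $t$. Fixing them at $W\sim\mu_t$ leaves a remainder with mean square at most $2t(1-t)/p$.

The lower bound uses a random game of order $2k-1$ on about $n$ features. Keeping it bounded costs only a factor $\sqrt n$ in its typical size. We show that $n^k/4$ evaluations leave a constant fraction of its SHAP values almost as uncertain as they were at the start. This is a quantitative form of the dimension count of Rao (1947), which Uribarri & Matakos (2026) applied to exact computation.

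**Corollary 1.** Fix $K\ge3$. Let $2\le r\le\infty$ and $1\le N\le p^k/C$. The smallest $\ell_r$ error that $N$ evaluations can guarantee with probability $2/3$ on bounded games of order $K$ is
$$N^{-\frac12-\frac1k\left(\frac12-\frac1r\right)},$$
up to a power of $\log p$.

In particular, the factor $p$ in the Euclidean bound $O(p\varepsilon^{-2})$ for general bounded games becomes polylogarithmic.

### 2.3 Approximating SHAP without randomness

Deterministic rules are attractive when explanations must be reproducible. One might hope that a truncated rule, or an iteration with a good stopping criterion, is cheap at moderate accuracy. In the worst case it is not.

**Theorem 2.** For each $K$ there is $\varepsilon_0>0$ such that, for $p\ge2k$ and $0<\varepsilon\le\varepsilon_0$,
$$p^{k-1}\min\{p,\ \varepsilon^{-2}\}\ \lesssim\ D(p,\varepsilon)\ \lesssim\ p^{k-1}\min\{p,\ \varepsilon^{-2}\log p\}.$$

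So a deterministic method saves at most one factor of $p$ over exact computation, and saves only a constant factor once $\varepsilon\le p^{-1/2}$. At fixed accuracy, randomization lowers the cost from $p^{k-1}$ to $\log p$.

### 2.4 Computing kernel SHAP from model evaluations

For kernel SHAP, one value of the cost function is itself an integral, here over as many as $m^p$ points. Evaluating these integrals one at a time inside the formula of Hu and Wang takes about $p^K$ model calls, as many as learning the whole model. The integration can instead be done almost for free.

**Theorem 3.** Fix $K\ge3$ and $m$, and consider kernel SHAP with the independent background of Section 2.1.

(1) A fixed set of $O(p^k\log p)$ model evaluations determines all SHAP values of every order-$K$ model exactly.

(2) If $|f|\le1$ and $\varepsilon\le1/4$, then $O(N_\varepsilon\log(1/\varepsilon)+\varepsilon^{-1}\log p)$ model evaluations give all SHAP values to within $\varepsilon$ with probability at least $2/3$.

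For odd $K$, the factor $\log p$ in (1) and the factor $\log(1/\varepsilon)$ multiplying $N_\varepsilon$ in (2) can be dropped. The lower bounds of Theorem 1 hold for every $m$.

When a feature has three or more values, points near the two extreme coalitions no longer suffice. We instead place the features on a binary tree and group the interactions by the subtrees that separate their members. There are only about $p^{\lfloor q/2\rfloor}$ groups of interactions of order $q$, and the total of each group can be found from finite differences. The grouping is a Whitney-type decomposition, similar to the pair decomposition of Callahan & Kosaraju (1995).

### 2.5 Approximating SHAP with unknown order of model

The exponent improves as the order falls, so it pays to use the smallest valid $K$. A standard low-degree test finds it.

**Proposition 2.** Suppose the game has order at most $K_{\max}$. Its smallest order can be found with probability $1-\delta$ from $C'\log(2/\delta)$ evaluations, where $C'$ depends only on $K_{\max}$.

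Running this test before Table 2-1 gives the rate of the true order.

## 3 Comparisons

The comparisons here are between proved bounds. No simulations were run. Table 3-1 lists the cost of error $\varepsilon$ in every coordinate.

**Table 3-1. Evaluations needed for bounded games, omitting logarithmic factors**

| | Order 3–4 | Order 5–6 | Order 7–8 |
|---|---|---|---|
| Sampling (Li & Yu, 2024) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Exact formula (Hu & Wang, 2023) | $p^2$ | $p^3$ | $p^4$ |
| Best deterministic, $\varepsilon\ge p^{-1/2}$ | $p\,\varepsilon^{-2}$ | $p^2\varepsilon^{-2}$ | $p^3\varepsilon^{-2}$ |
| Best randomized, $\varepsilon\ge p^{-(k+1)/2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-8/5}$ |

A sharper analysis of the usual estimators cannot close the gap. Permutation sampling and least-squares estimators with a fixed basis choose their coalitions without looking at the values, and their output is linear in the values. On the additive game with coefficient vector $a$, such a method returns $Xa$ for a random matrix $X$ of rank at most $N$.

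Suppose the method succeeds on each game $c(u)=1[j\in u]$. Then some realization of $X$ has a principal submatrix $X'$ of size $p'\ge2p/3$ that is entrywise within $\varepsilon$ of the identity. Hence, for $\varepsilon\le1/4$,
$$N\ge\frac{(\operatorname{tr}X')^2}{\|X'\|_F^2}\ge\frac{p'(1-\varepsilon)^2}{(1+\varepsilon)^2+p'\varepsilon^2}\gtrsim\min\{p,\varepsilon^{-2}\}.$$

Learned surrogates escape this argument. Under the uniform law, the learner of Eskenazis & Ivanisvili (2022) reaches mean squared error $\eta$ with $O(\eta^{-K-1}\log p)$ samples. Balancing this against $\eta\varepsilon^{-2}$ samples for the residual suggests the exponent $2(K+1)/(K+2)$. At order four this is $5/3$, against the optimal $4/3$.

## 4 Future works

We have determined the cost of approximating SHAP for bounded models of fixed order. The results have three limits. First, our constants grow at least exponentially in $K$ and were not optimized, so the budget at which the method wins in practice remains to be measured. Second, we assume that interactions above order $K$ are absent, and we give no guarantee when they are merely weak. Third, the procedure uses two rounds of evaluations, one for screening and one for estimation. We do not know whether a single round can attain the same exponent.

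## Appendix

We use two published inequalities.

- *Markov's polynomial inequality.* If a polynomial of degree at most $K$ is bounded by 1 on $[0,1]$, its derivative is bounded by $2K^2$ there.
- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). Let $h$ be an order-$K$ function of independent finite random variables whose outcomes all have probability at least $\lambda$. Then $Eh^4\le(9/\lambda)^K(Eh^2)^2$.

At each node $t_l$, the second applies to $h=f(Z)-f(Z^B)$ with $\lambda$ depending only on $K$ and $m$. Hölder's inequality and the Paley–Zygmund inequality then give a constant $\gamma>0$ with
$$\sqrt{\tau(B)}\lesssim E|h|,\qquad P\big(h^2\ge\tau(B)\big)\ge\gamma. \tag{2}$$

**Lemma 1.** If $f$ has order $K$ and $|f|\le1$, then $\sum_i|\phi_i|\le4K^2$ and $\sigma_n^2\lesssim1/n$.

*Proof.* Fix points $z,z'$ and a set $B$. Let $S$ contain each element of $B$ independently with probability $s$. Then $Ef(z^S)$ is a polynomial in $s$ of degree at most $K$, bounded by 1 on $[0,1]$. Its derivative at 0 is $\sum_{i\in B}(f(z^{\{i\}})-f(z))$. Take $B$ to be the set where these differences are positive, and then the set where they are negative. Markov's polynomial inequality gives
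$$\sum_i|f(z^{\{i\}})-f(z)|\le4K^2 .$$

Applied to the game $c$, this says $\sum_i|c(u\cup i)-c(u\setminus i)|\le4K^2$ for every $u$. Owen's formula averages these differences over a law of $u$ that does not depend on $i$, which proves the first claim.

Averaging over $Z,Z'$ and using (2) gives $\sum_i\sqrt{\tau_i}\le C$. So the $j$-th largest $\tau_i$ is at most $C^2/j^2$, and $\sigma_n^2\le C^2/n$. ∎

**Lemma 2.** Fix a node. There is a routine Screen$(n)$ that makes $O(n\log(p/\delta))$ evaluations and returns a set $H$ with $|H|\le2n$ such that, with probability at least $1-\delta$,
$$\max_{i\notin H}\tau_i\lesssim\sigma_n^2/n,\qquad\sum_{i\notin H}\tau_i\lesssim\sigma_n^2 .$$

*Proof.* If $p\le2n$, return $M$. Otherwise let $L=\lceil8/\gamma\rceil$ and run $J=\lceil8\gamma^{-2}\log(2p/\delta)\rceil$ independent rounds. In each round, draw $Z,Z'$ and assign the features independently and uniformly to $Ln$ buckets. Record $Y_i=(f(Z)-f(Z^{B(i)}))^2$, where $B(i)$ is the bucket of $i$. A round costs at most $Ln+1$ evaluations. The score $s_i$ is the $\lceil\gamma J/2\rceil$-th largest of the $J$ values of $Y_i$. Return the $2n$ features with the highest scores.

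Since $\tau(B(i))\ge\tau_i$, inequality (2) gives $P(Y_i\ge\tau_i)\ge\gamma$.

Let $V$ be the set of the $n$ features with the largest total index. Let $\mathcal E$ be the event that $B(i)$ contains no member of $V\setminus i$. Then $P(\mathcal E)\ge1-1/L$. Subadditivity of $\tau$ gives $E[Y_i1_{\mathcal E}]\le2(\tau_i+\sigma_n^2/n)$. Therefore
$$P\big(Y_i>2L(\tau_i+\sigma_n^2/n)\big)\le2/L\le\gamma/4 .$$
By Hoeffding's inequality, except with probability $2pe^{-\gamma^2J/8}\le\delta$, every $i$ satisfies
$$\tau_i\le s_i\le2L(\tau_i+\sigma_n^2/n).$$

At most $2n$ features have $\tau_i>\sigma_n^2/n$, namely at most $n$ inside $V$ and at most $n$ outside. So at most $2n$ scores exceed $4L\sigma_n^2/n$, and every $i\notin H$ has $\tau_i\le s_i\le4L\sigma_n^2/n$. Summing separately inside and outside $V$ gives $\sum_{i\notin H}\tau_i\le(4L+1)\sigma_n^2$. ∎

**Lemma 3.** For order-$K$ models with $n$ features, a fixed set of $O(n^k)$ evaluations determines $g_i(f,t)$ for all $i$ and $t$. If $m\ge2$ and $K$ is even, the bound is $O(n^k\log(2n))$.

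*Proof for $m=1$.* This case uses the coalitions of Hu & Wang (2023). If $n<2k$, evaluate everything. Otherwise, the average of $c(u+i)-c(u)$ over sets $u\not\ni i$ of size $s$ equals
$$\sum_{j=0}^{K-1}\frac{\binom sj}{\binom{n-1}j}\sum_{v\ni i,\ |v|=j+1}a_v .$$
This is a polynomial in $s$ of degree at most $2k-1$. Its values at $s=0,\dots,k-1$ and $s=n-k,\dots,n-1$ determine the inner sums, and hence $g_i$. These values involve only coalitions of size at most $k$ or at least $n-k$.

*Proof for general $m$.* For each $i$, define a function of the other features by
$$h=f(\cdot\,,z_i=*)-\frac1m\sum_{a=1}^mf(\cdot\,,z_i=a).$$
It has order $q=K-1$, and its mean under $\mu_t$ is $g_i(f,t)$. It suffices to determine this mean from $O(n^{q/2})$ values of $h$ when $q$ is even, and from $O(n^{(q-1)/2}\log(2n))$ values when $q$ is odd. Adding unused features, assume the coordinates of $h$ are $1,\dots,n$ with $n\ge2$ a power of two.

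*Cells.* A *cell* of size $j\ge2$ is a family of $j$ disjoint dyadic intervals such that the sibling of each member contains, or equals, a member. The only cell of size 1 consists of the whole range. The only cell of size 0 is empty. A *transversal* of a cell is a set made of one element from each member.

Every set $v$ is a transversal of exactly one cell. Indeed, for $a\in v$ let $I_a$ be the largest dyadic interval with $I_a\cap v=\{a\}$. These intervals are disjoint. If $|v|\ge2$, the sibling of $I_a$ contains some $b\in v$, and therefore contains $I_b$. So the $I_a$ form a cell. Conversely, if $v$ is a transversal of a cell of size at least 2, the parent of each member contains two or more elements of $v$. So the members are exactly the $I_a$.

*Counting cells.* Call two members *twins* if they are siblings. Let $I$ be a member of a cell of size at least 2, and take a shortest member inside the parent of $I$. Its sibling contains a member and, by minimality, equals that member. So either $I$ is a twin, or $I$ is the sibling of an interval that contains a pair of twins.

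Hence at most $n^e(e\log_2n)^{j-2e}$ cells have size $j$ and $e$ pairs of twins, where $1\le e\le j/2$. Summing over $j\le q$ gives $O(n^{q/2})$ cells for even $q$, and $O(n^{(q-1)/2}\log n)$ for odd $q$.

*Recovering the mean.* Expand
$$h(z)=\sum_{|v|\le q}\ \sum_{\ell\in\{1,\dots,m\}^v}b(v,\ell)\,1[z_v=\ell].$$
A labelled cell $Q$ has a label $\ell_I\in\{1,\dots,m\}$ on each member $I$. Let $\beta(Q)$ be the sum of $b(v,\ell)$ over the transversals $v$ of $Q$, where each element takes the label of its interval. Then
$$Eh=\sum_{|Q|\le q}\Big(\frac{1-t}m\Big)^{|Q|}\beta(Q).$$

For a subfamily $Q'\subseteq Q$, let $z(Q')$ equal $\ell_I$ on each $I\in Q'$ and $*$ elsewhere. With $2^{|Q|}$ values of $h$ we obtain
$$\Delta(Q)=\sum_{Q'\subseteq Q}(-1)^{|Q|-|Q'|}h(z(Q')).$$
By inclusion–exclusion, $\Delta(Q)$ is the sum of $b(v,\ell)$ over all $v$ that lie in the union of $Q$ and meet every member, with labels inherited from $Q$. The terms with $|v|=|Q|$ add up to $\beta(Q)$.

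Consider a term with $|v|>|Q|$, and let $a\in v$ lie in $I\in Q$. We claim that $I_a\subseteq I$. This is trivial if $|Q|=1$. Otherwise, a dyadic interval strictly containing $I$ contains the sibling of $I$, hence another member of $Q$, hence another element of $v$.

It follows that every transversal of the cell of $v$, with the same labels on the intervals, also occurs in $\Delta(Q)$. So $\Delta(Q)$ equals $\beta(Q)$ plus the sum of $\beta$ over a known collection of larger labelled cells. Solving downward from size $q$ recovers every $\beta(Q)$. Each cell needs at most $(2m)^q$ values of $h$ over all its labellings, which gives the stated count. ∎

### Proof of Proposition 1

Fix a node and put $\delta=1/(12k)$. Both screenings succeed except with probability $2\delta$. Assume they do.

For $i\notin H'$, only the main effect $f_{\{i\}}$ is correlated with $\xi_i$. Therefore
$$|g_i(f,t)|\lesssim\sqrt{\tau_i}\lesssim\sigma_{n'}/\sqrt{n'} .$$

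Next, $E_WE_Z(f-f^H)^2=2\tau(M\setminus H)\lesssim\sigma_n^2$. So, except with probability $\delta$, the anchor satisfies $E_Z(f-f^H)^2\lesssim\sigma_n^2$. Fix such an anchor. Since $|\xi_i|\lesssim1$, the variable $(f-f^H)\xi_i$ has variance $O(\sigma_n^2)$. Its mean is $g_i(f,t)-g_i(f^H,t)$.

By Chebyshev's inequality, each batch mean is within $C\sigma_n/\sqrt T$ of this value with probability at least $3/4$. The median of $J$ batches fails with probability at most $e^{-J/8}$. With $J\ge8\log(2n'/\delta)$, all $i\in H'$ succeed except with probability $\delta$.

The total failure probability over the $k$ nodes is at most $4k\delta=1/3$, and Equation (1) gives the error bound. Finally, $f^H$ is an order-$K$ model on at most $2n$ features, and each of its values costs one evaluation of $f$. Lemmas 2 and 3 give the cost. ∎

### Proof of Theorem 1

**Part (1).** Lemma 3 gives the bound $O(p^k)$. For the other bound, take
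$$n=\big\lceil N_\varepsilon^{1/k}\big\rceil,\qquad n'=\max\{n,\lceil C/\varepsilon\rceil\},\qquad T=\lceil C/(\varepsilon^2n)\rceil .$$
By Lemma 1 and Proposition 1, the error is $O((nT)^{-1/2}+1/n')$, which is at most $\varepsilon$ for large $C$. Since $k\ge2$, we have $n'\lesssim1/\varepsilon$. Also $n^k\lesssim N_\varepsilon$ and
$$T\log(2n')\lesssim\varepsilon^{-2}\log(1/\varepsilon)/n\le N_\varepsilon .$$

**Part (2).** *A family of games.* Form $k$ disjoint blocks of pairs of features, with $n_0$ pairs in block 0 and $n$ pairs in each of the others. Any remaining features are unused. For a pair $a=(a^+,a^-)$ put
$$y_a(u)=1[a^+\in u]-1[a^-\in u].$$
Let $\alpha$ range over the $d=n^{k-1}$ ways of choosing one pair from each of the blocks $1,\dots,k-1$. Let $y_\alpha$ be the product of the corresponding variables. Define
$$Y(u)=(y_\alpha)_\alpha\in\mathbb R^d,\qquad\psi(u)=(y_ay_\alpha)_{a,\alpha}\in\mathbb R^{n_0d},$$
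where $a$ ranges over block 0. For an $n_0d\times d$ matrix $G$, the game
$$c_G(u)=\psi(u)^\top G\,Y(u)$$
has order $2k-1\le K$.

Under $\mu_t$ the $y_a$ are independent, with mean zero and variance $2t(1-t)$. Hence $Ey_\alpha y_{\alpha'}=(2t(1-t))^{k-1}1[\alpha=\alpha']$. For a pair $a$ in block 0, Owen's formula gives
$$\phi_{a^+}(c_G)=\kappa\sum_\alpha G_{(a,\alpha),\alpha}=\kappa\langle G,U_a\rangle,\qquad\kappa=\int_0^1(2t(1-t))^{k-1}dt. \tag{3}$$
Here $U_a$ is the matrix with the $d\times d$ identity in row block $a$ and zeros elsewhere. The $U_a$ are orthogonal in the Frobenius inner product, and each has squared norm $d$.

Given $N$ coalitions, let $\Pi$ be the orthogonal projection onto the orthogonal complement of their vectors $\psi(u)$. Define the $n_0\times n_0$ matrix $\Gamma_{ab}=\langle\Pi U_a,\Pi U_b\rangle$. Then
$$0\preceq\Gamma\preceq d\cdot\mathrm{Id},\qquad\operatorname{tr}\Gamma=\operatorname{tr}\Pi\ge n_0d-N. \tag{4}$$

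*A random game.* Take $n_0=n$ with $2kn\le p$. Let $G$ have independent $\mathcal N(0,\rho^2)$ entries, where $\rho^2=n^{-2k}/(4k+12)$. Each $c_G(u)$ is normal with variance at most $\rho^2nd^2=1/((4k+12)n)$. The game depends on $2kn$ features, so
$$P(\max_u|c_G(u)|>1)\le2\cdot2^{2kn}e^{-(2k+6)n}<0.01 .$$
Suppose an algorithm achieves error $\varepsilon$ with $N\le n^k/4$ evaluations. Run it on $c_G$, stopping it after $N$ evaluations in any case. It succeeds with probability at least $0.66$. Fix a random seed for which this still holds.

*What remains unknown.* Each evaluation is the linear measurement $\langle G,\psi(u)Y(u)^\top\rangle$, chosen from earlier answers. By induction on the number of evaluations, the law of $G$ given the transcript is its Gaussian law conditioned on these linear equations, with the coalitions treated as fixed.

Since $\Pi\psi(u)=0$ for every evaluated $u$, the equations involve only $(\mathrm{Id}-\Pi)G$. Condition on this matrix as well. The output is then fixed, and $\Pi G/\rho$ is standard Gaussian on the matrices whose columns lie in the range of $\Pi$. By (3), the vector $(\phi_{a^+})_a$ is Gaussian with covariance $\kappa^2\rho^2\Gamma$.

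Conditioning on any $j\le n/4$ of its coordinates subtracts from $\Gamma$ a matrix of rank at most $j$ that lies between $0$ and $\Gamma$. By (4), the remaining trace is at least $nd-N-jd\ge nd/2$. So some further coordinate has conditional variance at least
$$s^2=\kappa^2\rho^2d/2=\frac{\kappa^2}{8k+24}\,n^{-k-1}.$$
We can therefore list $\lceil n/4\rceil$ coordinates, each with standard deviation at least $s$ given the earlier ones.

A normal variable with standard deviation at least $s$ is within $\varepsilon$ of a given number with probability at most $P(|\mathcal N(0,1)|\le\varepsilon/s)$. If $\varepsilon\le s\sqrt{\log n}$, the success probability is thus at most
$$P\big(|\mathcal N(0,1)|\le\sqrt{\log n}\big)^{n/4}\le\Big(1-\frac1{C\sqrt{n\log n}}\Big)^{n/4}.$$
This is below $0.66$ once $n$ exceeds a constant, a contradiction. So for such $n$,
$$R(p,\varepsilon)>\frac{n^k}4\quad\text{whenever}\quad2kn\le p\ \text{ and }\ \frac{\varepsilon^2n^{k+1}}{\log n}\le\frac{\kappa^2}{8k+24}. \tag{5}$$

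*Choice of $n$.* Let $n_1=\eta N_\varepsilon^{1/k}$ for a small constant $\eta$. For small $\varepsilon$ we have $\log n_1\ge\log(1/\varepsilon)/(k+1)$, and so $\varepsilon^2n_1^{k+1}/\log n_1\le(k+1)\eta^{k+1}$. The function $n^{k+1}/\log n$ increases for $n\ge2$. Hence (5) applies to $n=\lfloor\min\{p/(2k),n_1\}\rfloor$ and gives the claim.

If $\varepsilon$ is not small enough or $n$ is not large enough, then $\min\{p^k,N_\varepsilon\}=O(1)$. In that case it suffices that $R\ge1$, which the two games $\pm1[1\in u]$ show.

**Part (3).** Let $b=\lfloor1/(3\varepsilon)\rfloor$ and form $b$ disjoint groups of $\lfloor p/b\rfloor\ge\sqrt p$ features. Let $S$ contain one uniformly chosen feature from each group, and put $c(u)=|u\cap S|/b$. Then $\phi_i=1/b\ge3\varepsilon$ on $S$ and $\phi_i=0$ elsewhere, so a successful output identifies $S$. Each evaluation has at most $b+1$ possible answers. Fixing the best seed gives $(b+1)^N\ge\frac23p^{b/2}$, which is the claim. ∎

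### Proof of Corollary 1

For the lower bound, use the random game above with $n=\lceil C_1N^{1/k}\rceil$ for a large constant $C_1$. The assumption on $N$ ensures $2kn\le p$. Given the earlier ones, each of the $\lceil n/4\rceil$ listed coordinates has error above $s/2$ with probability at least $0.6$. So with probability above $0.9$, at least $n/8$ of them do. The $\ell_r$ error is then at least $(n/8)^{1/r}s/2\gtrsim n^{1/r-(k+1)/2}$, as claimed.

For the upper bound we suppress powers of $\log p$, both in the error and in the cost. This is harmless after rescaling $N$, because for very small budgets the output 0 has error $O(1)$ by Lemma 1.

Fix a node. Let $n=\lceil N^{1/k}\rceil$ and let $L\ge0$ be the least integer with $2^Ln\ge N$. For $0\le j\le L$, let $H_j$ be the union of Screen$(2^in)$ over $i\le j$, so that $|H_j|\le2^{j+2}n$. Allow each step a failure probability of $1/(C(L+1))$.

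- For $i\in H_0$, use steps 2–5 of Table 2-1 with $H=H'=H_0$ and $T=N$. Each error is at most $(nN)^{-1/2}$.
- For $i\in H_{j+1}\setminus H_j$, do the same with $H=H_j$ and $H'=H_{j+1}\setminus H_j$. Step 3 is skipped, since $g_i(f^{H_j},t)=0$. Each error is at most $(2^jnN)^{-1/2}$.
- For $i\notin H_L$, output 0. By Lemmas 1 and 2, these errors have maximum $O(1/N)$ and sum of squares $O(1/N)$.

Each of the first $L+1$ groups has $\ell_r$ error at most $n^{1/r-1/2}N^{-1/2}$, because $r\ge2$. The last group has $\ell_r$ error $O(N^{-1+1/r})$, which is no larger in order. Summing over the groups and using Equation (1) completes the proof. ∎

### Proof of Theorem 2

*Lower bound.* Use the games $c_G$ with $n=\lfloor p/(2k)\rfloor$ and $n_0=\min\{n,\lfloor\kappa^2/(9\varepsilon^2)\rfloor\}$. Setting $\varepsilon_0=\kappa/3$ ensures $n_0\ge1$.

Suppose the algorithm makes $N\le n_0d/2$ evaluations on the zero game. By (4), some $a$ has $\Gamma_{aa}\ge d/2$. Put $G=\Pi U_a/(d\sqrt{n_0})$. Then $c_G$ vanishes on every evaluated coalition. It is bounded, since $\|\psi\|\le\sqrt{n_0d}$, $\|Y\|\le\sqrt d$ and $\Pi U_a$ has operator norm at most 1. By (3),
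$$\phi_{a^+}(c_G)=\frac{\kappa\,\Gamma_{aa}}{d\sqrt{n_0}}\ge\frac\kappa{2\sqrt{n_0}}>\varepsilon .$$
The algorithm gives the same output on $c_G$ and $-c_G$, so it fails on one of them. Hence $D(p,\varepsilon)>n_0d/2$.

*Upper bound.* Lemma 3 gives $O(p^k)$. For the other bound, we first show that $\sum_{i\in B}\phi_i$ can be computed exactly from $O(p^{k-1})$ evaluations, for any $B\subseteq M$.

The odd part $(c(u)-c(M\setminus u))/2$ has the same SHAP values as $c$ (see Fumagalli et al., 2026b). In $\pm1$ variables it is a multilinear polynomial $F$ of degree at most $2k-1$. Let $\Phi(x,y)$ be the value of $F$ with $x$ on $B$ and $y$ elsewhere. Owen's formula gives
$$\sum_{i\in B}\phi_i=\int_{-1}^1(\partial_x\Phi)(s,s)\,ds .$$
Consider the derivatives of $\Phi$ of total order at most $k-1$ at the four points $(\pm1,\pm1)$. They are sums of finite differences of $F$. So they are determined by the values of $c$ within Hamming distance $k-1$ of $\emptyset$, $B$, $M\setminus B$ and $M$.

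These derivatives determine $\Phi$. To see this, write a nonzero polynomial of degree at most $2k-1$ as
$$\sum_{a+b\le k-1}(x^2-1)^a(y^2-1)^bL_{ab}(x,y),\qquad L_{ab}\in\operatorname{span}\{1,x,y,xy\}.$$
Choose $L_{ab}\ne0$ with $a+b$ minimal, and a point $(x_0,y_0)\in\{\pm1\}^2$ where it does not vanish. The Taylor coefficient of $(x-x_0)^a(y-y_0)^b$ there is $(2x_0)^a(2y_0)^bL_{ab}(x_0,y_0)\ne0$. So no nonzero polynomial of this degree has all these derivatives equal to zero.

We finish with the incoherent-matrix estimator of Nelson, Nguyen & Woodruff (2014). By Hoeffding's inequality there exist $J=O(\varepsilon^{-2}\log p)$ fixed vectors $\omega^1,\dots,\omega^J\in\{\pm1\}^p$ with
$$\Big|\frac1J\sum_j\omega_i^j\omega_{i'}^j\Big|\le\frac\varepsilon{4K^2}\qquad\text{for all }i\ne i' .$$
Each $\langle\omega^j,\phi\rangle$ is a difference of two group sums. Output $\hat\phi_i=J^{-1}\sum_j\omega_i^j\langle\omega^j,\phi\rangle$. By Lemma 1, the error is at most $\varepsilon\|\phi\|_1/(4K^2)\le\varepsilon$. ∎

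### Proof of Theorem 3

Part (1) follows from Lemma 3 and Equation (1). Part (2) follows from Lemma 1 and Proposition 1, with the parameters used for Theorem 1(1).

For the lower bounds, given a game $c$, take $f(z)=c(\{j:z_j=*\})$. This model has the same order and the same bound as $c$. Its kernel SHAP game is $c$, and each model evaluation is one evaluation of $c$. ∎

### Proof of Proposition 2

Write the game as a multilinear polynomial $F(y)$ on $\{\pm1\}^p$. Its smallest order is the degree of $F$. For $1\le q\le K_{\max}$, draw $y$ uniformly and assign the features independently and uniformly to $q$ blocks. For $s\in\{\pm1\}^q$, let $y^s$ be $y$ with block $j$ multiplied by $s_j$. Compute
$$\Delta_q=2^{-q}\sum_ss_1\cdots s_q\,F(y^s).$$
This is the sum of those terms of $F$ that meet every block an odd number of times. It is zero if $q>\deg F$.

If $q=\deg F$, a given term of degree $q$ has one feature in each block with probability $q!/q^q$. In that case $\Delta_q$ is a nonzero multilinear polynomial of degree $q$ in $y$, so it is nonzero with probability at least $2^{-q}$.

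Repeat each test $\lceil(2q)^q\log(2/\delta)\rceil$ times. Return the largest $q$ that gave a nonzero value, or 0 if none did. ∎
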